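# Antidevelopment Can Lose the Signal: A Sharp Regularity Threshold for Filtering with Observations in a Manifold

Claude

*Autonomous unpublished manuscript*

Filtering problems with observations in a manifold are often treated by replacing the observation process with its antidevelopment. For smooth models this discards nothing, whichever metric connection is used. This paper asks how much smoothness is needed, for elliptic diffusions in a compact manifold of dimension at least two. Let the first derivatives of the noise vector fields have modulus of continuity $r\log^\gamma(1/r)$. The Levi-Civita antidevelopment is proved to retain all information when $\gamma\le 1$. For every $\gamma>1$, and in every such manifold, an example is constructed where it loses information immediately, although the initial point and frame are known. In the two dimensional torus, over any fixed finite horizon, such examples can make it arbitrarily close to independent of the signal, while the optimal filter stays unchanged. By contrast, the Le Jan-Watanabe antidevelopment is proved to lose nothing as soon as the noise vector fields are $C^{1,\alpha}$ for some $\alpha>0$.

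## 1. INTRODUCTION

Antidevelopment turns a path $Y$ in a manifold into a path $y$ in Euclidean space. It was used for filtering by Pontier and Szpirglas [3], with the Levi-Civita connection, and by Said and Manton [1, 2], with the Le Jan-Watanabe connection. Both approaches rest on the fact that $y$ and $Y$ generate the same filtration. In [1], this is part of Proposition 1, from which the Kallianpur-Striebel formula and the particle filter are derived. It is stated there for noise vector fields of class $C^2$, with the remark that it holds for any metric connection. For smooth data, the reason is that $Y$ can be recovered from $y$ by solving the equation of stochastic development [4].

The current paper finds how far this statement can be improved, for elliptic models in compact manifolds of dimension $d\ge2$. Say that a vector field is of class $C^{1,\log^\gamma}$ if its first derivatives have modulus of continuity $r\log^\gamma(1/r)$. There are three results.

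Proposition 1, in Section 3, lowers the regularity. No information is lost for the Levi-Civita connection if the noise fields are $C^{1,\log^1}$. None is lost for the Le Jan-Watanabe connection if they are $C^{1,\alpha}$ for some $\alpha>0$.

Proposition 2, in Section 5, shows that the exponent $\gamma=1$ is sharp. For every $\gamma>1$, every such manifold carries $C^{1,\log^\gamma}$ noise fields for which the conditional law of any initial piece of $Y$, given its Levi-Civita antidevelopment, has no atoms.

Proposition 3, also in Section 5, shows that the loss can be nearly total. Any classical filtering problem with a bounded continuous sensor in $\mathbb R^2$ can be realised by a sequence of $C^{1,\log^\gamma}$ models in the torus, for any $\gamma>1$, with the following property. Over a fixed finite horizon, the Levi-Civita antidevelopment becomes independent of the signal in total variation, while the optimal filter does not change.

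Thus the two connections, which are interchangeable for smooth models, are separated by almost a full derivative. The failure is also distinct from the branching of geodesics in rough metrics [6]. In the torus constructed here, rolling along every Lipschitz curve is uniquely defined.

The examples amount to stochastic differential equations which are unique in law and have no strong solution. The closest earlier examples are of three kinds. Barlow [7] used a one dimensional diffusion coefficient with Hölder exponent below $1/2$. Le Jan and Raimond [8] used isotropic flows driven by infinitely many Brownian motions. Recently, Hess-Childs and Rowan [9], and Luo and Zhao [10], used additive noise with singular drifts. Equation (7) below is autonomous, is driven by two Brownian motions, and has coefficients which are Lipschitz up to a power of a logarithm. None of [7–10] concerns stochastic development, and no earlier example of the present kind appears to be known. In the positive direction, the general uniqueness theorem of Fang and Zhang [11] allows diffusion coefficients with modulus $r\log^{1/2}(1/r)$. The exponent $1$ obtained here comes from the second order structure of development.

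Several methods are borrowed. Detecting the absence of a strong solution through the two point motion follows [8]. Lyapunov functions near the diagonal go back to Baxendale and Stroock [12], and correctors for fast oscillations to Papanicolaou, Stroock and Varadhan [13]. Section 3 uses changes of coordinates and frame in the spirit of Zvonkin [14], DeTurck and Kazdan [15] and Uhlenbeck [16]. It also uses the maximal function technique of Crippa and De Lellis [17] (see [18] for stochastic equations). The main new ingredient is the Lyapunov function of Lemma 2, which handles infinitely many scales at once.

## 2. FILTERING PROBLEM AND NOTATION

Let $\mathcal M$ be a smooth compact manifold without boundary, of dimension $d\ge2$, and fix a horizon $T<\infty$. The signal $x$ is a càdlàg process in a Polish space $S$. The observation process starts from a deterministic point and satisfies

$$dY_t=H(x_t,Y_t)\,dt+\Sigma_r(Y_t)\circ dB^r_t. \tag{1}$$

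Here $B$ is a Brownian motion in $\mathbb R^m$ independent of $x$, and repeated indices are summed. Two conditions are always in force.

**(A1)** $\Sigma_1,\dots,\Sigma_m$ are $C^{1,\alpha}$ for some $\alpha\in(0,1)$, and span every tangent space.

**(A2)** $H$ is continuous, and the vector fields $H(s,\cdot)$ are bounded in $C^1$.

Equation (1), read in Itô form in charts, then has a solution which is unique in law. The class $C^{1,\log^\gamma}$ consists of the $C^1$ fields whose first derivatives, in smooth charts, vary by at most $Cr\log^\gamma(1/r)$ over small distances $r$. It is contained in $C^{1,\alpha}$ for every $\alpha<1$.

The model determines a metric $g=\langle\cdot,\cdot\rangle$ by $g^{ij}=\Sigma_r^i\Sigma_r^j$. Let $\nabla$ be either its Levi-Civita connection or the Le Jan-Watanabe connection [1, 5],

$$\nabla_KE=\big(K\langle E,\Sigma_r\rangle\big)\Sigma_r. \tag{2}$$

Both are compatible with $g$ and have $C^\alpha$ Christoffel symbols $\Gamma^k_{ij}$. Let $E_t:\mathbb R^d\to T_{Y_t}\mathcal M$ be the parallel orthonormal frame along $Y$, with deterministic $E_0$. Appendix A shows that it is well defined at this regularity, as the limit obtained by smoothing the connection. The antidevelopment is given, as in [1, (15)], by

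$$dy_t=E_t^{-1}d^\nabla Y_t,\qquad (d^\nabla Y)^k=dY^k+\tfrac12g^{ij}\Gamma^k_{ij}\,dt, \tag{3}$$

with $y_0=0$. Let $\mathcal Y$ and $\bar{\mathcal Y}$ be the completed natural filtrations of $Y$ and $y$. Always $\bar{\mathcal Y}_t\subset\mathcal Y_t$. The antidevelopment is called *lossless* if equality holds for all $t\le T$.

Let $\mathbb Q$ be the law of the diffusion with generator $\mathcal L=\frac12g^{ij}(\partial_i\partial_j-\Gamma^k_{ij}\partial_k)$, started at $Y_0$. Under $\mathbb Q$, the process $y$ is a Brownian motion for $\mathcal Y$. By Girsanov's theorem, the law of $Y$ on $[0,T]$ is equivalent to $\mathbb Q$. Equivalent laws have almost surely equivalent conditional laws. Therefore both losslessness and the absence of atoms may be checked under $\mathbb Q$.

The following construction of Yamada and Watanabe [19, Section IV.1] is used throughout. Given two weak solutions of an equation driven by a Brownian motion $y$, draw $y$ first, and then draw the solutions independently from their conditional laws. The results are called *coupled copies*. In their joint right continuous filtration, $y$ is a Brownian motion and both solve the equation. Suppose the copies have the same law. Then a functional of the solution is determined by $y$ exactly when its two values agree almost surely. Its conditional law has no atoms exactly when they differ almost surely.

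## 3. LOSSLESS ANTIDEVELOPMENT

This section proves Proposition 1. The development equation is put in a form without drift in 3.1. A uniqueness criterion is given in 3.2 and applied in 3.3.

### 3.1. Harmonic coordinates and frames

The following local facts are proved in Appendix A. Near each point there are $C^{2,\alpha}$ coordinates in which $\mathcal L=\frac12g^{ij}\partial_i\partial_j$. Let $e$ be the orthonormal frame obtained by applying the Gram-Schmidt process to a smooth frame, and write $\nabla_ie=e\,\omega_i$. There is an invertible matrix function $P\in C^{1,\alpha}$ which solves, in the weak sense,

$$\partial_i\big(g^{ij}(\partial_jP+\omega_jP)\big)=(\partial_ig^{ij}-g^{ij}\omega_i)(\partial_jP+\omega_jP). \tag{4}$$

The connection matrices in the frame $eP$ are $G_i=P^{-1}(\partial_iP+\omega_iP)$. By (4),

$$\partial_i(g^{ij}G_j)=(\partial_ig^{ij})G_j-g^{ij}G_iG_j. \tag{5}$$

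While $Y$ stays in the chart, the matrix $Z=E^{-1}(eP)(Y)$ and its inverse are bounded, and the following Itô equations hold,

$$dY=(eP)(Y)Z^{-1}dy,\qquad dZ=ZG_i(Y)\,dY^i. \tag{6}$$

### 3.2. A uniqueness criterion

LEMMA 1. *Let $p=4d$. Assume that, on some ball around each point, $\|G(\cdot+h)-G\|_{L^p}\le C|h|\log(1/|h|)$ for small $h$. Then the antidevelopment is lossless.*

PROOF Take coupled copies $(Y,E)$ and $(Y',E')$ under $\mathbb Q$. Let $\tau$ be the infimum of the times at which they differ. Finitely many balls, each slightly smaller than one in the hypothesis, cover $\mathcal M$. Fix one of them, $\mathcal D$, and let $\Omega_0=\{\tau<T,\ Y_\tau\in\mathcal D\}$. It will be shown that $\Omega_0$ has probability zero. On this event, let $\tau'>\tau$ be the first subsequent time at which either copy leaves $\mathcal D$, or $T$ if that is earlier.

Let $r$ be small and $L=\log(1/r)$. Cut off $G$ outside a neighbourhood of $\bar{\mathcal D}$, and mollify at scale $r^2$ to obtain $\tilde G$. The hypothesis gives $\|G-\tilde G\|_p\le CLr^2$ and $\|\partial\tilde G\|_p\le CL$. If $\mathsf M$ is the Hardy-Littlewood maximal function of $|\partial\tilde G|$, then $\|\mathsf M\|_p\le CL$ and (see [17])

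$$|\tilde G(z)-\tilde G(z')|\le C|z-z'|\big(\mathsf M(z)+\mathsf M(z')\big).$$

Put $K=1+C\mathsf M/L+|G-\tilde G|/(Lr^2)$. Then $\|K\|_{L^p(\mathcal D)}\le C$ uniformly in $r$, and

$$|G(z)-G(z')|\le L\big(|z-z'|+r^2\big)\big(K(z)+K(z')\big).$$

On $[\tau,\tau']$, define $K_t=K(Y_t)+K(Y'_t)$ and

$$\Xi=L\big(r^4+|Y-Y'|^2\big)+|Z-Z'|^2 .$$

Equations (6) have no drift, and all their factors except $G$ are Lipschitz. So the drift of $\Xi$ is at most

$$CL\big(|Y-Y'|^2+|Z-Z'|^2\big)+CL^2K_t^2\big(r^4+|Y-Y'|^2\big)\le C_1LK_t^2\,\Xi .$$

Hence $\Xi_t\exp(-C_1L\int_\tau^tK_s^2ds)$ is a nonnegative supermartingale, which starts from $Lr^4$.

Krylov's estimate [20, Chapter 2] states that $\mathbb E\int F(Y_t)dt\le C\|F\|_{L^d}$, up to the exit from a ball, for a uniformly elliptic Itô process with bounded coefficients. Apply it to $F=K^4$. For $t_0>0$, the Cauchy-Schwarz inequality gives

$$\mathbb E\Big[1_{\Omega_0}\int_\tau^{\tau'\wedge(\tau+t_0)}K_t^2\,dt\Big]\le C\sqrt{t_0}.$$

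Let $\tau_r$ be the first time after $\tau$ at which $|Y-Y'|^2+|Z-Z'|^2=r^2$. If $\tau_r<\tau'$ and $C_1\int_\tau^{\tau_r}K_t^2dt\le1$, the supermartingale reaches $r^2e^{-L}=r^3$. By the maximal inequality and Markov's inequality,

$$\mathbb P\big(\Omega_0,\ \tau_r<\tau'\wedge(\tau+t_0)\big)\le Lr+C\sqrt{t_0}.$$

On $\Omega_0$, $\tau_r$ decreases to $\tau$ as $r\downarrow0$. Letting $r\downarrow0$ and then $t_0\downarrow0$ gives $\mathbb P(\Omega_0)=0$.

The copies therefore agree, so $Y$ is a function of $y$. Since the increments of $y$ after time $t$ are independent of $\mathcal Y_t$, it follows that $\mathcal Y_t=\bar{\mathcal Y}_t$. ∎

### 3.3. The two connections

PROPOSITION 1. *Assume (A1–A2).*

*(a) If the $\Sigma_r$ are $C^{1,\log^1}$, the Levi-Civita antidevelopment is lossless.*

*(b) The Le Jan-Watanabe antidevelopment is lossless without further assumption.*

PROOF In each case, the hypothesis of Lemma 1 is verified.

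(a) The form $\omega$ is built from $g$ and its first derivatives in a smooth chart. So it has modulus $r\log(1/r)$, and a $C^2$ change of coordinates preserves this. Equation (4) reads $\partial_i(g^{ij}\partial_jP)=\partial_iF^i+F^0$, where $F^i=-g^{ij}\omega_jP$ has the same modulus and $F^0$ is bounded. Writing $\delta_hP=P(\cdot+h)-P$,

$$\partial_i(g^{ij}\partial_j\delta_hP)=\partial_i\Big(\delta_hF^i-(\delta_hg^{ij})\,\partial_jP(\cdot+h)+h^i\int_0^1F^0(\cdot+th)\,dt\Big).$$

The interior $W^{1,p}$ estimate for continuous elliptic coefficients [21, Chapter 7] bounds $\|\partial\delta_hP\|_p$, on a smaller ball, by the $L^p$ norms of $\delta_hP$ and of the bracket. These are $O(|h|\log(1/|h|))$. The same bound follows for $\|\delta_hG\|_p$.

(b) Let $u$ be the $m\times d$ matrix with entries $\langle\Sigma_r,e_a\rangle$. Then $u^\dagger u$ is the identity, and (2) gives $\omega_i=u^\dagger\partial_iu$. Thus $G_i=(P^{-1}u^\dagger)\,\partial_i(uP)$. Both $P^{-1}u^\dagger$ and $uP$ are $C^1$, so the distribution

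$$\partial_iG_j-\partial_jG_i=\partial_i(P^{-1}u^\dagger)\,\partial_j(uP)-\partial_j(P^{-1}u^\dagger)\,\partial_i(uP)$$

is a bounded function. For a smooth cutoff $\chi$, take the Euclidean Hodge decomposition $\chi G=d\phi+G^\circ$. The Calderón-Zygmund inequality gives $G^\circ\in W^{1,p}$. Where $\chi=1$, (5) then gives $\partial_i(g^{ij}\partial_j\phi)\in L^p$. Since $g$ is $C^1$, $\phi$ is locally $W^{2,p}$ there. Hence $G$ is locally $W^{1,p}$, and $\|\delta_hG\|_p\le C|h|$. ∎

## 4. A ROUGH TORUS

This section constructs the metric behind both examples. It shows that two paths with the same antidevelopment cannot stay close. Time here runs over $[0,\infty)$.

### 4.1. Construction

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. For a Hölder function $k$ on $\mathbb T$ with mean zero, put $f(z)=\exp\int_0^zk$. On $\mathbb T^2$, take

$$\Sigma_1=\partial_1,\qquad\Sigma_2=f(z_1)^{-1}\partial_2,\qquad g=dz_1^2+f(z_1)^2dz_2^2 .$$

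The Levi-Civita connection is given by $\nabla\Sigma_1=f'dz_2\otimes\Sigma_2$ and $\nabla\Sigma_2=-f'dz_2\otimes\Sigma_1$. Under $\mathbb Q$, write $Y=(X,Y^2)$. There is a planar Brownian motion $W$ such that $dX=dW^1+\frac12k(X)dt$ and $dY^2=f(X)^{-1}dW^2$.

The parallel frame is $(\Sigma_1,\Sigma_2)$ rotated through an angle $-\theta$, where $d\theta=f'(X)\,dY^2$. No Stratonovich correction arises when $f'$ is smoothed, because $X$ and $Y^2$ have zero covariation. Identifying $\mathbb R^2$ with $\mathbb C$, the development equation is

$$dX=dW^1+\tfrac12k(X)\,dt,\qquad d\theta=k(X)\,dW^2,\qquad dW=e^{-i\theta}dy. \tag{7}$$

Regarded as an equation for $(X,\theta)\in\mathbb T^2$ driven by $y$, this determines the joint law of $(X,\theta,y)$. Indeed, for any solution $W$ is a Brownian motion, Girsanov's theorem determines the law of $(X,W)$, and $\theta$ and $y$ are then stochastic integrals.

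Fix $\gamma>1$ and an integer $q\ge3$ with $1+1/q\le\gamma$. The choice of $k$ is $k=\epsilon\kappa$, where $0<\epsilon\le1$ and

$$\kappa(z)=\sum_{n\ge0}\frac{b_n}{\lambda_n}\sin(\lambda_nz),\qquad\lambda_n=2^{n^q},\qquad b_n=(n+1)^q. \tag{8}$$

In the rest of this section, constants depend only on $q$. The increments of $\kappa$ are

$$\Delta(M,J)=\kappa(M+J/2)-\kappa(M-J/2)=\sum_na_n(J)\cos(\lambda_nM),$$

where $a_n(J)=2b_n\lambda_n^{-1}\sin(\lambda_nJ/2)$. The average of $\Delta^2$ over $M$ is $D(J)=\frac12\sum_na_n(J)^2$.

Let $n_J$ be the last index with $\lambda_n|J|\le1$, so that $n_J\sim\log_2^{1/q}(1/|J|)$ as $J\to0$. Uniformly for $n<n_J$, one has $a_n=(1+o(1))b_nJ$. Also, $\sum_{n\ge n_J}|a_n|\le C|J|n_J^q$. Summing $b_n$ and $b_n^2$ over $n<n_J$ gives, as $J\to0$,

$$|\Delta|\le C|J|\log^{1+1/q}\frac1{|J|},\qquad D(J)\sim a_*^2J^2\log^{2\beta}\frac1{|J|},\qquad\beta=1+\frac1{2q}, \tag{9}$$

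with $a_*>0$. In particular, $\Sigma_1$ and $\Sigma_2$ are $C^{1,\log^\gamma}$.

Deterministic rolling is unique in this metric. For a curve $y$ with $|\dot y|\le1$, it is given by (7) without the drift. Let $J$ and $\Theta$ be the differences between the components of two solutions with the same initial value, and put $L=\log^{1+1/q}(1/r)$. By (9), $|\Delta|\le CL(|J|+r)$. Gronwall's lemma gives

$$\sqrt L\,(|J_t|+r)+|\Theta_t|\le r\sqrt L\,e^{Ct\sqrt L}.$$

The right hand side tends to zero with $r$, since $1+1/q<2$.

### 4.2. The two point motion

Consider two solutions of (7) driven by the same Brownian motion $y$. Put

$$M=\frac{X+X'}2,\qquad J=X-X',\qquad\Theta=\theta-\theta',$$

and write $c=\cos(\Theta/2)$, $s=\sin(\Theta/2)$ and $\sigma=\kappa(X)+\kappa(X')$. In terms of the Brownian motion $\bar W=\int e^{-i(\theta+\theta')/2}dy$,

$$dM=c\,d\bar W^1+\tfrac\epsilon4\sigma\,dt,\qquad dJ=2s\,d\bar W^2+\tfrac\epsilon2\Delta\,dt,\qquad d\Theta=\epsilon\big(c\Delta\,d\bar W^2-s\sigma\,d\bar W^1\big).$$

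The state $(X,X',\Theta)$ is regarded as a point of $\mathbb T^3$, with $J$ and $\Theta$ represented in $[-\pi,\pi]$. Let $v=\Theta/\sqrt\epsilon$ and $w=2s/\sqrt\epsilon$. The generator is

$$\mathcal G=\tfrac12c^2\partial_M^2+\epsilon(\mathcal A+\mathcal B), \tag{10}$$

where

$$\mathcal A=\tfrac12w^2\partial_J^2+cw\Delta\,\partial_J\partial_v+\tfrac12(c^2\Delta^2+s^2\sigma^2)\partial_v^2+\tfrac12\Delta\,\partial_J,$$

$$\mathcal B=\tfrac14\sigma\,\partial_M-\tfrac12cw\sigma\,\partial_M\partial_v .$$

The distance from the diagonal $\{J=v=0\}$ will be measured by the number $R$ defined through

$$R^2=AJ^2+v^2,\qquad A=a_*\ell^\beta,\qquad\ell=\log(1/R). \tag{11}$$

The function $R^2-AJ^2-v^2$ has positive derivative in $R$. So for small $(J,v)\neq0$ there is a unique root in $(0,1/e)$, and it is smooth in $(J,v)$.

The next lemma says that $\ell$ decreases on average at a rate of order $\epsilon\ell^\beta$. Since $\beta>1$, this is fast enough to come down from infinity in finite time.

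LEMMA 2. *There are $R_0>0$ and $C^2$ functions $V(J,v)$ and $U(M,J,v)$ on $\{0<R\le R_0\}$, independent of $\epsilon$, such that $\Lambda=\epsilon U-V$ satisfies*

$$\ell\le\Lambda\le7\ell,\qquad\mathcal G\Lambda\le-\tfrac12\epsilon A .$$

PROOF All limits are taken as $R\to0$, uniformly in $M$ and $\epsilon$. Put $\rho=R/\sqrt A$, so that $|J|\le\rho\le1$ and $|v|\le R$.

The first step is to treat the operator averaged over $M$. Let

$$\Phi(\xi,\eta)=\log(\xi^2+\eta^2)+\log(\xi^4+\eta^4).$$

Direct differentiation gives

$$\tfrac12\big(\eta^2\Phi_{\xi\xi}+\xi^2\Phi_{\eta\eta}\big)=\frac{(\xi^2-\eta^2)^2}{(\xi^2+\eta^2)^2}+\frac{4\xi^2\eta^2}{\xi^4+\eta^4}\ge1. \tag{12}$$

Define $V=\Phi(\sqrt A\,J,v)$. By (11), $V=-6\ell+O(1)$.

To estimate derivatives, fix a point and mark the values there with the subscript $1$. Use the variables $\xi=J/\rho_1$ and $\eta=v/R_1$, in which the point lies on the unit circle. The ratio $z=R/R_1$ solves

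$$z^2=(1-\ell_1^{-1}\log z)^\beta\xi^2+\eta^2 .$$

By the implicit function theorem, $z$ is smooth in $(\xi,\eta,\ell_1^{-1})$, for $(\xi,\eta)$ near the unit circle and $\ell_1^{-1}$ near zero. Hence $\ell-\ell_1=-\log z$ has bounded derivatives in $(\xi,\eta)$. Moreover, $V+6\ell_1$ converges to $\Phi(\xi,\eta)$ with all derivatives. It follows that

$$|\partial_J^i\partial_v^jV|+|\partial_J^i\partial_v^j\ell|\le C\rho^{-i}R^{-j},\qquad1\le i+j\le4. \tag{13}$$

By (12), it also follows that $\frac12(v^2V_{JJ}+A^2J^2V_{vv})\ge(1-o(1))A$.

Next, $D(J)=A^2J^2+o(AR^2)$. If $|J|\ge R\ell^{-2}$, this follows from (9), since then $\log(1/|J|)\sim\ell$. Otherwise, both $D(J)$ and $A^2J^2$ are $O(A^2R^2\ell^{-4})$. Consequently,

$$\tfrac12\big(v^2V_{JJ}+D\,V_{vv}\big)\ge(1-o(1))A. \tag{14}$$

The second step is to compare this with $\mathcal AV$. By (9) and $q\ge3$,

$$|\Delta|\le C\rho\,\ell^{1+1/q}\le CR\sqrt A\,\ell^{1/6}. \tag{15}$$

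Also $c=1+O(R^2)$, $w=v(1+O(R^2))$ and $s^2\sigma^2V_{vv}=O(1)$. With $V^\sharp=2vV_{Jv}+V_J$, this gives

$$\mathcal AV=\tfrac12\big(v^2V_{JJ}+\Delta V^\sharp+\Delta^2V_{vv}\big)+o(A). \tag{16}$$

The last step is to remove the oscillating terms in (16). Say that a function $u$ has *size* $\delta$ if

$$|\partial_M^e\partial_J^i\partial_v^ju|\le C\delta\rho^{-i}R^{-j}\qquad\text{for }e\le1,\ e+i+j\le2 .$$

Sizes multiply under products. By (13), $V^\sharp$ has size $\rho^{-1}$ and $V_{vv}$ has size $R^{-2}$. By (15), a function of size $\delta$ satisfies

$$|\mathcal Au|+|\mathcal Bu|\le C\delta A\ell^{1/3}. \tag{17}$$

Define

$$U_1=-\sum_n\frac{a_n(J)\cos(\lambda_nM)}{\lambda_n^2+\ell^2},\qquad U_2=\sum_{n,n'}a_n(J)a_{n'}(J)\,p_{nn'}(M).$$

Here $p_{nn'}$ is the periodic function of mean zero whose second derivative is $\cos(\lambda_nM)\cos(\lambda_{n'}M)-\frac12\delta_{nn'}$.

The coefficients satisfy $|a_n|\le b_n\rho$, $|a_n'|\le b_n$ and $|a_n''|\le b_n\lambda_n$. So the $n$th term of $U_1$ has size

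$$\frac{b_n\lambda_n\rho}{\lambda_n^2+\ell^2}\le b_n\lambda_n^{-1/2}\rho\,\ell^{-1/2}.$$

Thus $U_1$ has size $\rho\ell^{-1/2}$. Furthermore,

$$|\partial_M^2U_1-\Delta|\le\rho\sum_n\frac{b_n\ell^2}{\lambda_n^2+\ell^2}\le\rho\,\ell^{1/2}\sum_nb_n\lambda_n^{-1/2}\le C\rho\,\ell^{1/2}.$$

For $U_2$, let $\lambda=\max(\lambda_n,\lambda_{n'})$. Every frequency in $p_{nn'}$ is at least $\lambda/2$, so $|p_{nn'}|\le C\lambda^{-2}$ and $|p_{nn'}'|\le C\lambda^{-1}$. The corresponding term has size $b_nb_{n'}\rho^2/\lambda$. Thus $U_2$ has size $\rho^2$, and $\partial_M^2U_2=\Delta^2-D$. These bounds, together with $|a_n|\le2b_n/\lambda_n$, also show that both series converge locally in $C^2$.

Now put $U=V^\sharp U_1+V_{vv}U_2$. This has size $\ell^{-1/2}$, so $(\mathcal A+\mathcal B)U=o(A)$ by (17). Moreover,

$$c^2\partial_M^2U=\Delta V^\sharp+(\Delta^2-D)V_{vv}+O(\ell^{1/2}).$$

Since $V$ does not depend on $M$, (10) and (16) give

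$$-\epsilon^{-1}\mathcal G\Lambda=\mathcal AV-\tfrac12c^2\partial_M^2U-\epsilon(\mathcal A+\mathcal B)U=\tfrac12\big(v^2V_{JJ}+D\,V_{vv}\big)+o(A).$$

The lemma follows from (14) and $\Lambda=6\ell+O(1)$. ∎

LEMMA 3. *Let $\nu=1/(4q)$. For two solutions of (7) with $k=\epsilon\kappa$, driven by the same $y$ and started at distinct points,*

$$\int_0^\tau\mathbb P(|J_t|\le r)\,dt\le\frac{C(\tau+\epsilon^{-1})}{\log^\nu(1/r)}\qquad\text{for all }\tau>0,\ 0<r\le\tfrac12 .$$

PROOF It is enough to consider small $r$. During each visit to $\{0<R<R_0\}$, $\Lambda$ is a nonnegative local supermartingale. It tends to infinity at the diagonal, so the diagonal is never reached.

By convexity, Lemma 2 and $\beta-1=2\nu$,

$$\mathcal G\Lambda^{-\nu}\ge-\nu\Lambda^{-\nu-1}\mathcal G\Lambda\ge C^{-1}\epsilon\,\ell^\nu .$$

Multiply $\Lambda^{-\nu}$ by a smooth function of $(J,v)$ which equals $1$ on $\{R\le R_0/2\}$ and is supported in $\{R<R_0\}$. Where this cutoff varies, $\mathcal G$ applied to the product is $O(\epsilon)$, because the $M$-derivatives of $\Lambda$ carry a factor $\epsilon$. The product is bounded. Itô's formula and localisation therefore give

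$$\mathbb E\int_0^\tau\ell_t^\nu\,1_{\{R_t\le R_0/2\}}\,dt\le C(\tau+\epsilon^{-1}). \tag{18}$$

If $|J|\le r$ and $|w|\le r^{1/4}$, then $|v|\le\frac\pi2r^{1/4}$, and so $R\le2r^{1/4}$. Thus (18) gives the required bound for this part of the event.

For the remaining part, choose a periodic $C^2$ function $\psi$ with $\psi''\ge1_{[-r,r]}-Cr$ and $|\psi|+|\psi'|\le Cr$. Put $h=(1+w^2)^{-1}$. Since $|w_v|\le1$ and $|w_{vv}|\le1$, the functions $h$, $wh_v$ and $h_{vv}$ are bounded. Hence

$$\mathcal G\big(\psi(J)h\big)\ge\epsilon\Big(\frac{w^2}{2(1+w^2)}1_{\{|J|\le r\}}-Cr\Big).$$

By Itô's formula, the expected time spent in $\{|J|\le r,\ |w|>r^{1/4}\}$ is at most $C\sqrt r\,(\tau+\epsilon^{-1})$. ∎

### 4.3. Equal initial conditions

Let $\mathbb E_{u,u'}$ denote expectation for coupled copies of (7) started at $u,u'\in\mathbb T^2$. For continuous $\phi$, regard

$$\mu^u_t\phi=\mathbb E_u[\phi(X_t,\theta_t)\mid y]$$

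as an element of the $L^2$ space of Wiener measure. The following lemma transfers estimates from distinct initial conditions to equal ones.

LEMMA 4. *Let $F$ be a real continuous function on $\mathbb T^2$ with nonnegative summable Fourier coefficients. For every $u$ and $\tau$,*

$$\int_0^\tau\mathbb E_{u,u}F(J_t,\Theta_t)\,dt\le\sup_{u'\ne u''}\int_0^\tau\mathbb E_{u',u''}F(J_t,\Theta_t)\,dt .$$

PROOF The coefficients of (7) are bounded and continuous. Tightness and uniqueness in law imply that the law of $(X,\theta,y)$ is continuous in $u$. Testing against bounded continuous functionals of $y$ shows that $u\mapsto\mu_t^u\phi$ is weakly continuous in $L^2$.

Let $\mu_t^{(n)}\phi$ be the average of $\mu_t^{u'}\phi$ over the disc of radius $1/n$ around $u$. It converges weakly to $\mu_t^u\phi$, so $\|\mu_t^u\phi\|^2\le\liminf_n\|\mu_t^{(n)}\phi\|^2$.

Write $F=\sum_j\hat F_j\phi_j$, where the $\phi_j$ are the characters of $\mathbb T^2$. Conditional independence gives

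$$\mathbb E_{u',u''}F(J_t,\Theta_t)=\sum_j\hat F_j\,\big(\mu_t^{u'}\phi_j,\ \mu_t^{u''}\phi_j\big)_{L^2}.$$

The average of this expression over $u',u''$ in the disc is $\sum_j\hat F_j\|\mu_t^{(n)}\phi_j\|^2$. The set $\{u'=u''\}$ is negligible in this average, so Fatou's lemma gives the result. ∎

## 5. EXAMPLES: IMMEDIATE LOSS AND NEARLY TOTAL LOSS

In this section, $y$ is always the Levi-Civita antidevelopment. By Proposition 1(b), the Le Jan-Watanabe antidevelopment is lossless in both examples.

### 5.1. Immediate loss in any compact manifold

PROPOSITION 2. *Let $\gamma>1$, let $\mathcal M$ be compact of dimension $d\ge2$, and fix $Y_0$. There are $C^{1,\log^\gamma}$ fields $\Sigma_r$ satisfying (A1) with the following property. For every signal, every $H$ satisfying (A2) and all $0<t\le T<\infty$, the conditional law of $(Y_s;\,s\le t)$ given $\bar{\mathcal Y}_T$ almost surely has no atoms.*

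PROOF It is enough to work under $\mathbb Q$. Consider first the torus of 4.1, with $\epsilon=1$. The function $F=(1-|J|/r)_+$ has nonnegative summable Fourier coefficients. Apply Lemmas 3 and 4 to it, and let $r\downarrow0$. This gives

$$\int_0^T\mathbb P_{u,u}(X_t=X'_t)\,dt=0. \tag{19}$$

Thus coupled copies almost surely differ at almost every time. The same holds in the product of this torus with a flat $\mathbb T^{d-2}$, where the extra components of $y$ are independent of the first factor.

For general $\mathcal M$, take a chart centred at $Y_0$ and a small closed ball $\mathcal D$ around the origin. Multiply the fields $\partial_1,\ f(z_1)^{-1}\partial_2,\ \partial_3,\dots,\partial_d$ by a smooth cutoff equal to $1$ near $\mathcal D$. Add finitely many smooth fields vanishing on $\mathcal D$, so that (A1) holds. On $\mathcal D$, the metric is that of the product torus.

After $Y$ leaves $\mathcal D$, the increments of $y$ form an independent Brownian motion. So the joint law of $y$ and of $Y$ stopped at this exit is the same as in the product torus. Exit times are positive, so by (19) the two stopped copies differ on every $[0,t]$. The conditional law of the stopped path therefore has no atoms, and neither has that of the full path. ∎

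In particular, (19) shows that equation (7), with $k=\kappa$, has no strong solution from any initial point.

### 5.2. Nearly total loss in the torus

Proposition 2 does not say how much of the lost information concerns the signal. The second example uses the fact that, for small $\epsilon$ and long times, the direction of the frame is forgotten.

LEMMA 5. *For (7) with $k=\epsilon\kappa$,*

$$\lim_{\epsilon\downarrow0}\ \sup_u\ \epsilon^4\int_0^{T\epsilon^{-4}}\|\mu_t^ue^{i\theta}\|^2dt=0 .$$

PROOF The integrand equals $\mathbb E_{u,u}\cos\Theta_t$. Take any sequence $\epsilon\to0$, and coupled copies with any distinct initial points. Let $\mathsf m_\epsilon$ be the average, over $[0,T\epsilon^{-4}]$, of the law of $(X_t,X'_t,\Theta_t)$. Let $\mathsf m$ be a weak limit point. By Lemma 4, it is enough to prove $\int\cos\Theta\,d\mathsf m\le0$.

For smooth $\phi$ on $\mathbb T^3$, Itô's formula gives $\int\mathcal G\phi\,d\mathsf m_\epsilon=O(\epsilon^4)$. In the variables $(X,X',\Theta)$,

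$$\mathcal G\phi=\tfrac12(\phi_{XX}+\phi_{X'X'})+\cos\Theta\,\phi_{XX'}+O(\epsilon).$$

Taking $\phi=e^{i(jX+j'X')}\chi(\Theta)$ gives

$$\int(j^2+j'^2+2jj'\cos\Theta)\,e^{i(jX+j'X')}\chi(\Theta)\,d\mathsf m=0 .$$

Hence, conditionally on a value of $\Theta\notin\{0,\pi\}$, the pair $(X,X')$ is uniform. On $\{\Theta=0\}$, the measure $\mathsf m$ is invariant under simultaneous translation of $X$ and $X'$.

Next, take $\phi=\chi(\Theta)$. Then $\mathcal G\phi=\frac12\epsilon^2Q\chi''$, where

$$Q=\kappa(X)^2+\kappa(X')^2-2\kappa(X)\kappa(X')\cos\Theta .$$

Dividing by $\epsilon^2$ gives $\int Q\chi''d\mathsf m=0$ for all $\chi$. So the $\Theta$-marginal of $Q\,\mathsf m$ is a multiple of Lebesgue measure.

Outside $\{0,\pi\}$, the conditional mean of $Q$ given $\Theta$ is a positive constant. There, the $\Theta$-marginal of $\mathsf m$ is itself a multiple of Lebesgue measure, and contributes nothing to $\int\cos\Theta\,d\mathsf m$.

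On $\{\Theta=0\}$, translation invariance gives $\int D(J)\,d\mathsf m=\int Q\,d\mathsf m=0$. Since $D(J)\ge2\sin^2(J/2)$, this part of $\mathsf m$ is carried by $\{J=0\}$. But Lemma 3 gives $\mathsf m(|J|<r)\le C\log^{-\nu}(1/r)$, so $\mathsf m(J=0)=0$.

Finally, $\int\cos\Theta\,d\mathsf m=-\mathsf m(\Theta=\pi)\le0$. ∎

PROPOSITION 3. *Let $\gamma>1$ and $T<\infty$. Let $x$ be any signal and $h:S\to\mathbb R^2$ any bounded continuous function. There is a sequence of models (1) in $\mathbb T^2$, satisfying (A1–A2) with two $C^{1,\log^\gamma}$ noise fields, such that*

*(a) in each model, $\mathcal Y$ is the filtration generated by $\int_0^th(x_s)ds+B_t$;*

*(b) the joint law of $(x,y)$ on $[0,T]$ converges in total variation to the product of the law of $x$ and Wiener measure.*

PROOF For an integer $N\ge1$, let $\epsilon=N^{-1/2}$. Use the fields of 4.1 with $k(z)=N\epsilon\,\kappa(Nz)$. If $(X,\theta,y)$ solves (7) for this $k$, then $(NX_{t/N^2},\theta_{t/N^2},Ny_{t/N^2})$ solves it for $\epsilon\kappa$. Since $N^2=\epsilon^{-4}$, Lemma 5 shows that, for the present $k$,

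$$\eta_N=\sup_u\int_0^T\|\mu_t^ue^{i\theta}\|^2dt\longrightarrow0. \tag{20}$$

The first claim is that, for every fixed square integrable functional $\Psi$ of a planar Brownian path on $[0,T]$,

$$\big\|\mathbb E_{\mathbb Q}[\Psi(W)\mid y]-\mathbb E_{\mathbb Q}\Psi(W)\big\|_{L^2}\longrightarrow0. \tag{21}$$

Conditional expectation is a contraction. By martingale representation and density, it is therefore enough to take $\Psi=\zeta\,(W_{t_2}-W_{t_1})$, where $\zeta$ is a bounded real functional of $W$ on $[0,t_1]$. By (7), $\Psi=\int_{t_1}^{t_2}\zeta e^{-i\theta_t}dy_t$. Conditioning on $y$ commutes with Itô integration against $y$ [22, Lemma 3.21], so

$$\big\|\mathbb E_{\mathbb Q}[\Psi\mid y]\big\|^2=2\int_{t_1}^{t_2}\big\|\mathbb E_{\mathbb Q}[\zeta e^{-i\theta_t}\mid y]\big\|^2dt .$$

Conditioning also on $\mathcal Y_{t_1}$ can only increase the integrand. By the Markov property at $t_1$, the right hand side is then at most $2\|\zeta\|_\infty^2\eta_N$. With (20), this proves (21).

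Now choose a smooth periodic $\tilde k$ with $|\tilde k-k|\le1/N$, and set

$$H(s,z)=\tfrac12\tilde k(z_1)\Sigma_1+h^r(s)\Sigma_r(z).$$

This satisfies (A2). With $\xi_t=\int_0^th(x_s)ds+B_t$, equation (1) reads

$$dX=\tfrac12\tilde k(X)\,dt+d\xi^1,\qquad dY^2=f(X)^{-1}d\xi^2 .$$

Since $\tilde k$ is Lipschitz and $f>0$, each of $Y$ and $\xi$ is adapted to the filtration of the other. This proves (a).

For (b), fix a path of $x$. If $\tilde k$ were replaced by $k$, the conditional law of $Y$ would have density

$$\Psi^x(W)=\exp\Big(\int_0^Th^r(x_t)\,dW^r_t-\tfrac12\int_0^T|h(x_t)|^2dt\Big)$$

with respect to $\mathbb Q$. The functional $\Psi^x$ is square integrable, has mean $1$, and does not depend on $N$. By (21), the resulting law of $y$ converges in total variation to Wiener measure.

Restoring $\tilde k$ changes the drift by at most $1/(2N)$. By Girsanov's theorem and Pinsker's inequality, this changes the law of $Y$, and hence of $y$, by at most $\sqrt T/N$ in total variation. Dominated convergence over the paths of $x$ proves (b). ∎

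As an illustration, let $x=\pm1$ be a fair sign, constant in time, and let $h(x)=(0,ax)$ with $a>0$. The problem is to decide in which sense the observation drifts around the torus. The sign of $\xi_T^2$ answers this with error probability at most $e^{-a^2T/2}$, in every model of the sequence. However large $a$ is, the least error probability of a decision based on $y$ tends to $1/2$ as $N\to\infty$.

## 6. CONCLUSION

This paper studied when an elliptic observation process in a compact manifold of dimension at least two can be replaced by its antidevelopment. For the Levi-Civita connection, in the scale $C^{1,\log^\gamma}$, the replacement is valid for all models exactly when $\gamma\le1$. For $\gamma>1$, it can discard nearly everything that the observations say about the signal. For the Le Jan-Watanabe connection, it is valid throughout $C^{1,\alpha}$. This gives a further reason for the choice of connection made in [1, 2].

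Two questions remain open. Proposition 3 uses a fixed horizon and a sequence of increasingly oscillatory metrics, and does not describe the loss in a single model over an infinite horizon. Also, the condition $C^{1,\alpha}$ in Proposition 1(b) is not claimed to be optimal.

## APPENDIX A

This appendix constructs the parallel frame under (A1) and proves the statements of 3.1.

Take a small ball in a smooth chart, and rescale it to unit size. The lower order coefficients of $\mathcal L$ become small in $C^\alpha$. Solve $\mathcal Lz^k=0$ with the original coordinates as boundary values. By Schauder theory [23, Theorems 6.6 and 6.14], the solutions are $C^{2,\alpha}$ close to those coordinates, and so form a chart. In this chart $g^{ij}\Gamma_{ij}^k=0$. Hence $\mathcal L=\frac12g^{ij}\partial_i\partial_j$ and $d^\nabla Y=dY$.

Next, the Dirichlet problem $\partial_i(g^{ij}\partial_ju)=\partial_iF^i+F^0$, with zero boundary values, has a unique solution, and

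$$\|u\|_{C^{1,\alpha}}\le C\big(\|F^i\|_{C^\alpha}+\|F^0\|_\infty\big)$$

by [23, Theorems 8.33 and 8.34]. After rescaling a small ball, the system (4) is a small perturbation of this scalar problem. A Neumann series gives a solution $P\in C^{1,\alpha}$ which equals the identity on the boundary and is uniformly close to it. The same argument, with exponent $\alpha/2$, shows that $P\in C^1$ depends continuously on $\omega\in C^{\alpha/2}$.

Let $\omega^n$ be antisymmetric matrix valued forms of class $C^{1,\alpha}$ which converge to $\omega$ in $C^{\alpha/2}$. The corresponding $P^n$ are $C^2$ in the interior, and $G^n\to G$ uniformly. The parallel frame for $\omega^n$ is $e(Y)O^n$, where $O^n$ is orthogonal and $dO^n=-\omega^n_i(Y)O^n\circ dY^i$. For $Z^n=(O^n)^{-1}P^n(Y)$, the chain rule gives

$$dZ^n=Z^nG^n_i\circ dY^i=Z^nG_i^n\,dY^i+\tfrac12Z^ng^{ij}\big(G^n_iG^n_j+\partial_iG^n_j\big)dt .$$

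The last term vanishes by (5). By stability of linear Itô equations, $Z^n$ converges, uniformly in probability, to the solution of $dZ=ZG_i(Y)dY^i$. Thus the parallel frames converge to the orthonormal frame $E=(eP)(Y)Z^{-1}$. Together with (3), this gives (6).

The limit does not depend on the sequence $\omega^n$. Nor does it depend on $e$. Indeed, a $C^{1,\alpha}$ orthogonal change of frame can be approximated in $C^{1,\alpha/2}$ by smooth ones, and these carry admissible sequences $\omega^n$ to admissible sequences. The local frames therefore patch together along successive exit times, into a process adapted to $\mathcal Y$.
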